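# Randomized Language Generation with Feedback: Coins and Shattered Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke, Karbasi, Mehrotra, and Velegkas (2026) proved that a deterministic generator with mistake feedback can generate a collection in the limit exactly when the collection has a countable inner-cover. We ask when a generator that *samples* its outputs can do more.

Our main result is a dichotomy for Borel, and more generally analytic, collections. If a collection shatters no infinite set, then every successful randomized generator with mistake feedback can be replaced by a deterministic one. If it shatters an infinite set, then randomness is indispensable on one of its restrictions. Mistake feedback is special in this respect: both without feedback and with membership queries, randomness helps element-based generators already at constant VC dimension.

We also determine what randomized generators can achieve. *Random* inner-covers characterize set-based generation under either form of feedback, and element-based generation with mistake feedback against adaptive adversaries. Against fixed enumerations, element-based generators are strictly stronger than set-based ones.

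## 1. Introduction

Does a language model gain anything by sampling its outputs? In the framework of Kleinberg & Mullainathan (2024), an adversary enumerates an unknown language $K$ from a known collection $\mathcal L$. From some round on, the generator must produce only unseen members of $K$. Deterministic generators handle every countable collection, so randomness can enlarge the class of generable collections only among the uncountable ones.

For these, Hanneke et al. (2026) found a simple criterion. Suppose the generator learns after each round whether its output was correct. Then $\mathcal L$ is generable if and only if it has a *countable inner-cover*: countably many infinite sets such that each language contains one of them. Necessity rests on counting, since a deterministic generator has only countably many finite transcripts. A randomized generator has uncountably many seeds, and the count no longer applies.

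The criterion itself fails as well. Consider
$$\mathcal L_{\rm sum}=\Big\{L\subseteq\mathbb N:\ \sum_{x\notin L}1/x<\infty\Big\}.$$
This collection has no countable inner-cover (Example 3.1). Yet a generator that outputs a uniform integer from $[2^n,2^{n+1})$ in round $n$ has summable error probabilities, so it almost surely makes finitely many mistakes. This leads to our question:

> *What must a collection contain for random bits to overcome the inner-cover barrier?*

### 1.1. Our Results and Their Implications

A collection *shatters* a set $A$ if every subset of $A$ has the form $L\cap A$ with $L\in\mathcal L$. For instance, $\mathcal L_{\rm sum}$ shatters the powers of two. We show that such a set is unavoidable.

**Informal Theorem 1.1** (Dichotomy; see Theorem 3.5). *An analytic collection shatters no infinite set if and only if randomized and deterministic generators with mistake feedback have the same power on all of its restrictions. The same holds for set-based generators with query feedback.*

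The hypothesis is much weaker than finite VC dimension. It allows shattered sets of every finite size, and even an infinite set all of whose finite subsets are shattered.

**Characterizations.** A *random inner-cover* is a random infinite set that lies inside each language of the collection with positive probability.

**Informal Theorem 1.2** (see Theorems 3.2–3.4). *Random inner-covers characterize randomized set-based generation with either kind of feedback. They also characterize element-based generation with mistake feedback against adaptive adversaries. Against fixed enumerations, element-based generation with mistake feedback is strictly stronger. It is possible exactly when some generator without feedback avoids all mistakes with probability bounded away from zero on each target.*

**The role of the feedback model.** Derandomization can fail when feedback is removed. It can also fail when an element-based generator receives queries instead (Theorem 3.9).

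| Feedback | Generator | When can randomness help? |
|---|---|---|
| None | element- or set-based | already at VC dimension at most 3 |
| Mistakes | element- or set-based | only with an infinite shattered set |
| Queries | set-based | only with an infinite shattered set |
| Queries | element-based | already at VC dimension 1 |

The two middle rows concern analytic collections. This assumption cannot be dropped (Proposition 3.8).

### 1.2. Technical Overview

**From feedback to survival.** We first turn a generator with feedback into a generator $F$ without feedback. On every example sequence from a target $L$, the generator $F$ makes no mistake with probability at least some $c_L>0$. The natural next step is to feed $F$ its own outputs and obtain an infinite set. This step is invalid, because the examples would then depend on the seed. Theorem 3.3 shows that no other conversion exists, so we work with $F$ directly.

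**Doubling.** To shatter $d$ strings, we must control $2^d$ languages at once. A union bound cannot do this, because $c_L$ may be tiny. Suppose instead that $F$ survives with probability at least $a$ on any $k$ languages taken from $k$ given neighborhoods. We choose languages and examples that nearly attain the infimum. After these examples, $F$ has little probability left to lose. Hence the survival events of any two nearby $k$-tuples overlap substantially, and $F$ survives on $2k$ languages at once.

**From doubling to shattering.** Joint survival forces the languages to share infinitely many strings. If there is no countable inner-cover, one of these strings splits all the current neighborhoods simultaneously. Alternating the two steps builds an infinite shattered set.

### 1.3. Related Work

**Feedback in generation.** Charikar & Pabbaraju (2025) introduced query feedback, and Bai et al. (2026) showed that it enlarges the class of generable collections. The closest work to ours is Hanneke et al. (2026). We use their models, their search through a cover, and their self-simulation argument. Theorem 3.2 is the probabilistic counterpart of their characterizations. Later work treats stability and certification (Mansouri et al., 2026) and sample complexity (Butoi & Cotterell, 2026). X. Li et al. (2026) characterized deterministic generation without feedback.

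**Randomness in generation.** Randomized generators have been used to improve density (Cai et al., 2026) and to obtain privacy (Mehrotra et al., 2026). Our question is whether they change generability itself. J. Li et al. (2026) use a relative of $\mathcal L_{\rm sum}$ to separate deterministic generation in the limit from sublinear mistake bounds. Panigrahi et al. (2026) study when repeating an output helps a deterministic generator. Pitt (1989) studied randomization in identification in the limit. The distinction between oblivious and adaptive adversaries is classical in online algorithms (Ben-David et al., 1994).

**Related mathematics.** The $\varepsilon$-net theorem (Haussler & Welzl, 1987) turns fractional covers into finite ones under finite VC dimension. The closest infinite analogues we know are Rosenthal's dichotomy between convergent and independent sequences (Rosenthal, 1974; Bourgain et al., 1978) and the separability of supports of measures on Rosenthal compacta (Godefroy, 1980). Our proof does not use these results. Its removal of small open sets and its final tree construction are standard in descriptive set theory (Solecki, 1994; Kechris, 1995). Our diagonal enumerations descend from the locking argument of Blum & Blum (1975). The main new ingredient is the doubling step.

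## 2. Model and Preliminaries

**Notation.** The universe $\mathcal X$ is countably infinite, and minima refer to a fixed listing of it. Languages are infinite subsets of $\mathcal X$. We write $[k]=\{1,\dots,k\}$. The set of finite sequences over $B$, including the empty one, is $B^*$. For a sequence $\tau$, its set of entries is $\operatorname{set}(\tau)$ and its prefix of length $t$ is $\tau|_t$. We impose no computability requirements.

### 2.1. Language Generation with Feedback

An enumeration of $K$ is a sequence $x_1,x_2,\dots$ with range $K$. Repetitions are allowed. In round $n$ the generator receives $x_n$, and we put $S_n=\{x_1,\dots,x_n\}$.

- An *element-based* generator outputs a string $z_n$, which is correct if $z_n\in K\setminus S_n$. It may repeat its own earlier outputs.
- A *set-based* generator outputs an infinite set $Z_n$, which is correct if $Z_n\subseteq K\setminus S_n$. In this case we write $z_n=\min Z_n$.

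With *mistake feedback*, the generator learns $\mathbb 1\{z_n\in K\setminus S_n\}$ after its output. With *query feedback*, it chooses one string $y_n$ and learns $\mathbb 1\{y_n\in K\}$ before its output. A run *succeeds* if all but finitely many outputs are correct. A deterministic generator *generates* $\mathcal L$ if it succeeds on every enumeration of every $K\in\mathcal L$.

**Definition 1.** A *countable inner-cover* of $\mathcal L$ is a countable family of infinite sets such that every $L\in\mathcal L$ contains one of them.

We call the following three settings the *cover models*: element-based with mistake feedback, set-based with mistake feedback, and set-based with query feedback.

**Theorem 2.1** (Hanneke et al., 2026, Theorems 3.1, 3.2 and 3.4). *In each cover model, $\mathcal L$ has a deterministic generator if and only if it has a countable inner-cover.*

### 2.2. Randomized Generators

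**Definition 2.** A *randomized generator* is a family of deterministic generators indexed by a random seed. For each finite transcript and string $x$, the events that $x$ is queried, is output, or belongs to the output set must be measurable. The generator *generates* $\mathcal L$ if, for every $K\in\mathcal L$ and every fixed enumeration of $K$, it succeeds with probability one.

For element-based generators we also consider *adaptive adversaries*. Such an adversary fixes $K$ in advance and chooses $x_n$ as a function of $z_1,\dots,z_{n-1}$. It must enumerate $K$ whatever the outputs are.

### 2.3. Shattering and Restrictions

A family $\mathcal F\subseteq 2^{\mathcal X}$ *shatters* $A$ if $\{L\cap A:L\in\mathcal F\}=2^A$. Its VC dimension is the supremum of the sizes of the finite sets it shatters. A *restriction* of $\mathcal L$ is any subcollection of
$$\{L\cap A:\ L\in\mathcal L,\ |L\cap A|=\infty\}$$
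for some $A\subseteq\mathcal X$. In particular, $\mathcal L$ is a restriction of itself.

Give $2^{\mathcal X}$ the product topology. A family is *analytic* if it equals $\{L_p:p\in Y\}$ for a complete separable metric space $Y$ and a continuous map $p\mapsto L_p$. Continuity means that each set $\{p:x\in L_p\}$ is both open and closed. All Borel families are analytic, as are all families with a Borel parametrization by real vectors (Kechris, 1995).

## 3. Our Results

**Outline.** Sections 3.1 and 3.2 characterize randomized generation in the cover models. Section 3.3 presents the dichotomy, and Section 3.4 treats the remaining models. The proofs are in Appendix A.

### 3.1. Random Inner-Covers

**Definition 3.** A *random inner-cover* of $\mathcal L$ is a random infinite set $C\subseteq\mathcal X$ with $\Pr[C\subseteq L]>0$ for every $L\in\mathcal L$.

Countable inner-covers correspond to the case in which $C$ takes countably many values.

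**Example 3.1.** The collection $\mathcal L_{\rm sum}$ has no countable inner-cover. Given infinite sets $C_1,C_2,\dots$, pick $e_i\in C_i$ with $e_i\ge2^i$. Then $\mathbb N\setminus\{e_1,e_2,\dots\}$ belongs to $\mathcal L_{\rm sum}$ and contains no $C_i$.

It does have a random inner-cover. Draw independent uniform integers $u_j\in[2^j,2^{j+1})$ and an independent $J$ with full support on $\mathbb N$. Put $C=\{u_j:j\ge J\}$. For $L\in\mathcal L_{\rm sum}$,
$$\sum_j\Pr[u_j\notin L]\le\sum_{x\notin L}2/x<\infty .$$
Some tail of the left-hand sum is below $1$, so $\Pr[C\subseteq L]>0$.

**Theorem 3.2** (Characterization by random inner-covers). *For every collection $\mathcal L$, the following are equivalent.*

1. *$\mathcal L$ has a random inner-cover.*
2. *A randomized set-based generator with mistake feedback generates $\mathcal L$.*
3. *A randomized set-based generator with query feedback generates $\mathcal L$.*
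4. *A randomized element-based generator with mistake feedback succeeds almost surely against every adaptive adversary with a target in $\mathcal L$.*
5. *A randomized element-based generator with mistake feedback generates $\mathcal L$ and never repeats an output.*

### 3.2. Element-Based Generation against Fixed Enumerations

The extra requirements in items 4 and 5 cost a deterministic generator nothing. For randomized generators they matter.

**Theorem 3.3** (Elements are stronger than sets). *Some collection has no random inner-cover but is generated by a randomized element-based generator without feedback.*

Thus the deterministic equivalence of element-based and set-based generation fails for randomized generators, both with mistake feedback and without feedback. To describe the larger class we use the following quantity.

**Definition 4** (Survival). Let $F:\mathcal X^*\to\mathcal X$ be a random map, viewed as a generator without feedback. For $\tau\in\mathcal X^*$ and $B\subseteq\mathcal X$, define the event
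$$E_F(\tau,B)=\big\{F(\tau|_t)\in B\setminus\operatorname{set}(\tau|_t)\text{ for all }0\le t\le|\tau|\big\}.$$
The *survival probability* of $F$ on $B$ is
$$\operatorname{surv}_F(B)=\inf_{\tau\in B^*}\Pr[E_F(\tau,B)].$$

**Theorem 3.4** (Characterization by survival). *For every collection $\mathcal L$, the following are equivalent.*

1. *A randomized element-based generator with mistake feedback generates $\mathcal L$.*
2. *Some generator of this type succeeds with positive probability on every fixed enumeration of every $K\in\mathcal L$.*
3. *Some random map $F$ has $\operatorname{surv}_F(L)>0$ for all $L\in\mathcal L$.*

### 3.3. The Shattering Dichotomy

**Theorem 3.5** (Main theorem). *Let $\mathcal L$ be analytic, and fix any cover model. The following are equivalent.*

1. *$\mathcal L$ shatters no infinite set.*
2. *Every restriction of $\mathcal L$ that has a randomized generator also has a deterministic generator.*

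Under a stronger combinatorial hypothesis, analyticity is unnecessary.

**Corollary 3.6.** *Let $\mathcal L=\bigcup_{i\in\mathbb N}\mathcal L_i$, where no $\mathcal L_i$ shatters all finite subsets of an infinite set. This holds, for example, if each $\mathcal L_i$ has finite VC dimension. Then, in each cover model, $\mathcal L$ has a randomized generator if and only if it has a countable inner-cover.*

The theorem also supplies lower bounds against randomized generators. The obvious route to such a bound is to confuse a few targets with finite intersection and take a union bound. In the next example, targets that are close enough always share infinitely many strings.

**Example 3.7.** Let a string be a nonempty set $\Lambda$ of binary words of equal length that share a prefix of length $|\Lambda|-1$. For $\alpha\in\{0,1\}^{\mathbb N}$, let $L_\alpha$ consist of all $\Lambda$ that contain a prefix of $\alpha$. This collection is analytic and uncountable. Any $k$ sequences with the same first $k-1$ bits give languages with infinite intersection. The VC dimension is infinite, because every nonempty set of long equal-length prefixes of these $k$ sequences is a string.

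Suppose $\alpha$ and $\alpha'$ first differ at bit $m$. Then every $\Lambda\in L_\alpha\cap L_{\alpha'}$ with words of length at least $m$ has $|\Lambda|\le m$. An infinite set of strings involves arbitrarily long words, so it lies in only finitely many languages. Hence there is no countable inner-cover. There is also no infinite shattered set, since an infinite, co-infinite subset of it would lie in uncountably many languages. By Theorem 3.5, no randomized generator succeeds in any cover model.

Some regularity assumption is needed in Theorem 3.5.

**Proposition 3.8.** *There is a subcollection of $\mathcal L_{\rm sum}$ that shatters no infinite set and has no countable inner-cover.*

### 3.4. Results for the Remaining Models

**Theorem 3.9** (Randomness helps at constant VC dimension).

1. *Without feedback, some collection of VC dimension at most $3$ has a randomized set-based generator but no deterministic element-based generator.*
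2. *With query feedback, some collection of VC dimension $1$ has a randomized element-based generator but no deterministic one.*

A set-based generator yields an element-based one by taking minima. Item 1 therefore separates randomized from deterministic generation for both output types.

## 4. Conclusion

For analytic collections, countable inner-covers remain the criterion for generation with mistake feedback unless an infinite set is shattered. For arbitrary collections, random inner-covers and survival probabilities describe what randomized generators achieve, and the two notions differ.

Two questions remain. The survival condition still refers to a generator, and we do not know a static covering condition equivalent to it. We also do not characterize randomized element-based generation with queries.

## A. Proofs

A *state* is a pair $(\sigma,\beta)$ with $\sigma\in\mathcal X^N$ and $\beta\in\{0,1\}^{N-1}$ for some $N\ge1$. It is the input of an element-based mistake-feedback generator $G$ in round $N$. We write $G(\sigma,\beta)$ for the output, suppressing the seed. There are countably many states, and we fix a distribution $\pi$ that gives each of them positive mass. For a target $K$, let $k_1,k_2,\dots$ list its elements.

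### A.1. Proof of Theorem 3.2 (Random Inner-Covers)

**Item 1 implies items 2–5.** Draw independent copies $C_1,C_2,\dots$ of the random inner-cover. Let $i_n$ be one plus the number of zero bits received before round $n$, and set
$$Z_n=C_{i_n}\setminus\big(S_n\cup\{z_1,\dots,z_{n-1}\}\big),\qquad z_n=\min Z_n .$$
The generator outputs $Z_n$ or $z_n$, as appropriate. In the query model it queries $z_n$. The strings $z_n$ are distinct, and in every model the bit received is $\mathbb 1\{z_n\in K\}$.

Almost surely some $C_{i^\star}$ is contained in $K$. On this event the generator succeeds on every enumeration, as follows. The index never passes $i^\star$, so from some round $n_0$ on it is constant and all bits are $1$. Hence $z_n$ is correct for $n\ge n_0$.

Suppose that $x\in Z_n\setminus K$ for some $n\ge n_0$. Then $x$ is never an example and equals no $z_t$ with $t\ge n$. So $x\in Z_t$ for all $t\ge n$, and infinitely many distinct strings $z_t$ precede $x$. This is impossible, so $Z_n$ is correct too.

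**Item 2 or 3 implies item 1.** Independently of the seed, draw a finite transcript from a distribution with full support. Let $C$ be the generator's output on it. For $K\in\mathcal L$, almost surely the output on some transcript is contained in $K$. Since there are countably many transcripts, one of them has this property with positive probability. Hence $\Pr[C\subseteq K]>0$.

**Item 4 or 5 implies item 1.** For each state $(\sigma,\beta)$, define
$$w_{t+1}=G(\sigma u_1\cdots u_t,\ \beta1^t)\qquad(t\ge0).$$
For item 4, take $u_t=w_t$. For item 5, take every $u_t$ to be the last entry of $\sigma$. Let $C_{\sigma,\beta}=\{w_1,w_2,\dots\}$ if these strings are distinct, and let $C_{\sigma,\beta}=\mathcal X$ otherwise. Obtain $C$ by drawing the state from $\pi$, independently of the seed.

Suppose $\Pr[C\subseteq K]=0$ for some $K\in\mathcal L$. Let $D_{\sigma,\beta,T}$ be the event that $w_1,\dots,w_T$ are distinct members of $K$. For every state, $\Pr[D_{\sigma,\beta,T}]\to0$ as $T\to\infty$.

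We build an adversary that works in phases of fixed lengths $T_1,T_2,\dots$. Phase $i$ begins by revealing $k_i$. In its remaining rounds:

- for item 4, the adversary reveals the previous output if it lies in $K$, and reveals $k_i$ otherwise;
- for item 5, it reveals $k_i$ again.

Both rules always enumerate $K$, and the second gives a fixed enumeration.

Let $\Sigma_i$ be the random state in the first round of phase $i$. It does not depend on $T_i$. If every output of the phase is correct, then the outputs are the strings $w_1,\dots,w_{T_i}$ defined from $\Sigma_i$. They are distinct: for item 4 each is revealed before the next is produced, and for item 5 this is assumed. So the phase is free of mistakes with probability at most
$$\sum_{(\sigma,\beta)}\Pr\big[\Sigma_i=(\sigma,\beta)\text{ and }D_{\sigma,\beta,T_i}\big].$$
By dominated convergence, this is at most $2^{-i}$ for large enough $T_i$. Choose the lengths inductively in this way. By Borel–Cantelli, $G$ almost surely makes infinitely many mistakes, a contradiction. ∎

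### A.2. Proof of Theorem 3.3 (Elements Are Stronger than Sets)

Each target is determined by a sequence of secrets. The construction ensures that the adversary cannot use up many of the generator's possible outputs without leaking information about the next secret.

**The collection.** For $j\ge0$, put $q_j=2^j$ and $m_j=q_j^3$. For $j\ge1$, put $\Gamma_j=[q_j]^{m_j}$. The strings of *level* $j\ge1$ are the triples $(j,\Lambda,u)$ with
$$\Lambda\subseteq[m_{j-1}],\qquad|\Lambda|\le q_{j-1}^2,\qquad u\in\Gamma_j .$$
Each level is finite. For $\theta\in\prod_{j\ge0}[m_j]$, define
$$L_\theta=\{(j,\Lambda,u):\ \theta_{j-1}\in\Lambda\text{ and }u_{\theta_j}\ne1\}.$$
Each $L_\theta$ meets every level, and $\theta_0=1$.

**Step 1 (No random inner-cover).** Draw the coordinates of $\theta$ independently and uniformly. A fixed string of level $j$ lies in $L_\theta$ with probability at most $q_{j-1}^2/m_{j-1}=1/q_{j-1}$. An infinite set meets arbitrarily high levels, so it lies in $L_\theta$ with probability zero. By Fubini's theorem, every random infinite set $C$ has $\Pr_C[C\subseteq L_\theta]=0$ for almost every $\theta$.

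**Step 2 (The generator).** Draw independent uniform points $u^{(j)}\in\Gamma_j$. The generator maintains a pair $(j,\Lambda)$, initially $(1,\{1\})$. In round $n$ it computes
$$T=\{u:(j,\Lambda,u)\in S_n\}.$$
If $|T|\ge|\Gamma_j|/q_j$, it replaces the pair by $(j+1,\Lambda')$, where
$$\Lambda'=\{r\in[m_j]:u_r\ne1\text{ for all }u\in T\},$$
and repeats the test. Since $S_n$ is finite, the test eventually fails. The generator then outputs $(j,\Lambda,u^{(j)})$.

The update is legal, because
$$\frac1{q_j}\le\frac{|T|}{|\Gamma_j|}\le\Big(1-\frac1{q_j}\Big)^{|\Lambda'|}\le e^{-|\Lambda'|/q_j}$$
gives $|\Lambda'|\le q_j\ln q_j\le q_j^2$.

**Step 3 (Correctness).** Fix an enumeration of $L_\theta$. Each update has $\theta_j\in\Lambda'$, so the current pair always satisfies $\theta_{j-1}\in\Lambda$. Each level is eventually left, since otherwise $|T|/|\Gamma_j|$ would reach $1-1/q_j\ge1/q_j$.

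The pairs and the sets $T$ depend only on the enumeration. If outputs are made at level $j$, let $T_j$ be the value of $T$ at the last such output. It is a nonrandom set with $|T_j|<|\Gamma_j|/q_j$. A mistake at level $j$ requires $u^{(j)}_{\theta_j}=1$ or $u^{(j)}\in T_j$, which has probability at most $2/q_j$. By Borel–Cantelli, almost surely only finitely many levels contain a mistake. Each level lasts finitely many rounds, so the run succeeds. ∎

### A.3. Proof of Theorem 3.4 (Survival)

Item 1 trivially implies item 2.

**Item 2 implies item 3.** Given $G$, define $F_{\sigma,\beta}(\tau)=G(\sigma\tau,\beta1^{|\tau|})$. Obtain $F$ by drawing $(\sigma,\beta)$ from $\pi$, independently of the seed. Then
$$\Pr[E_F(\tau,K)]=\sum_{(\sigma,\beta)}\pi(\sigma,\beta)\Pr[E_{F_{\sigma,\beta}}(\tau,K)].$$

Suppose $\operatorname{surv}_F(K)=0$ for some $K\in\mathcal L$. We construct a fixed enumeration $k_1\tau_1k_2\tau_2\cdots$ of $K$. Let $\sigma_i=k_1\tau_1\cdots\tau_{i-1}k_i$. Only finitely many states have first coordinate $\sigma_i$, and each has positive mass. So we can choose $\tau_i\in K^*$ with
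$$\sum_\beta\Pr[E_{F_{\sigma_i,\beta}}(\tau_i,K)]\le2^{-i}.$$

Suppose $G$ is correct in rounds $|\sigma_i|,\dots,|\sigma_i|+|\tau_i|$. Then $E_{F_{\sigma_i,\beta}}(\tau_i,K)$ holds with $\beta$ equal to the bits received before these rounds. This has probability at most $2^{-i}$. By Borel–Cantelli, $G$ succeeds on this enumeration with probability zero, contradicting item 2.

**Item 3 implies item 1.** Draw independent copies $F_1,F_2,\dots$ of $F$. In round $n$ output $F_{i_n}(x_1,\dots,x_n)$, where $i_n$ is one plus the number of earlier mistakes. On a fixed enumeration of $K$, each copy is correct on all prefixes with probability at least $\operatorname{surv}_F(K)$, independently of the others. Almost surely some copy has this property. The index never passes that copy, so there are finitely many mistakes. ∎

### A.4. Proofs of Theorem 3.5 and Corollary 3.6 (The Dichotomy)

Both results follow from the next proposition.

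**Proposition A.1.** *Let $\mathcal F\subseteq2^{\mathcal X}$ be an analytic family that shatters no infinite set. For every random map $F$, the family $\{L\in\mathcal F:\operatorname{surv}_F(L)>0\}$ has a countable inner-cover.*

*Proof.* By taking a countable union, it suffices to cover $\{L\in\mathcal F:\operatorname{surv}_F(L)\ge c\}$ for a fixed $c>0$. Suppose this family has no countable inner-cover. We construct an infinite shattered set.

Write $E=E_F$ and $v(\tau,B)=\Pr[E(\tau,B)]$. We use two facts.

**(F1)** We have $E(\tau,B\cap B')=E(\tau,B)\cap E(\tau,B')$. If $\tau'$ extends $\tau$ and $B\subseteq B'$, then $E(\tau',B)\subseteq E(\tau,B')$.

**(F2)** For every $\tau$ and $\eta>0$, there is a finite $W\supseteq\operatorname{set}(\tau)$ such that
$$v\big(\tau,B\cup(\mathcal X\setminus W)\big)\le v(\tau,B)+\eta\quad\text{for all }B.$$

The first is immediate from the definition. For the second, choose $W$ to contain all $|\tau|+1$ outputs along $\tau$ with probability at least $1-\eta$.

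**Step 1 (Discarding the coverable part).** Write $\mathcal F=\{L_p:p\in Y\}$ as in Section 2.3, and let
$$Y_c=\{p\in Y:\operatorname{surv}_F(L_p)\ge c\}.$$
This set is closed. Indeed, suppose $\tau\in L_p^*$ and $v(\tau,L_p)<c$. Apply (F2) with $\eta<c-v(\tau,L_p)$. Every set $L$ that agrees with $L_p$ on $W$ has $\tau\in L^*$ and $v(\tau,L)<c$.

Call a relatively open set $U\subseteq Y_c$ *small* if $\{L_p:p\in U\}$ has a countable inner-cover. Since $Y_c$ has a countable base, the union of all small sets is a union of countably many of them, and so is small. Let $Q$ be its complement in $Y_c$. Then $Q$ is closed, hence complete, and it is nonempty by assumption. We claim:

**(F3)** For every nonempty relatively open $V\subseteq Q$, the set $\bigcap_{p\in V}L_p$ is finite.

To see this, write $V=U\cap Q$ with $U$ open in $Y_c$. If the intersection were infinite, we could add it to a countable inner-cover for $Y_c\setminus Q$. Then $U$ would be small, contradicting $U\cap Q\ne\emptyset$.

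**Step 2 (Doubling).** A *configuration* $(\tau;U_1,\dots,U_k)$ consists of a finite sequence $\tau$ and nonempty relatively open sets $U_i\subseteq Q$ such that $\tau\in L_p^*$ for all $p\in\bigcup_iU_i$. The sets $U_i$ need not be distinct. Its *value* is
$$\inf\Big\{v(\tau',B):\ p_i\in U_i\text{ for all }i,\ \ B=\bigcap_{i\le k}L_{p_i},\ \ \tau'\in B^*\text{ extends }\tau\Big\}.$$
The configuration is *viable* if its value is positive. Replacing the $U_i$ by nonempty open subsets preserves viability.

In a viable configuration, every such intersection $B$ is infinite. Otherwise some extension $\tau'\in B^*$ would list all of $B$, and then $v(\tau',B)=0$.

**Lemma A.2.** *Let $(\tau;U_1,\dots,U_k)$ be viable. There are a string $x$ and a viable configuration $(\tau';U_1^0,U_1^1,\dots,U_k^0,U_k^1)$ such that, for each $i$:*

- *$U_i^0$ and $U_i^1$ are subsets of $U_i$;*
- *$x\notin L_p$ for $p\in U_i^0$, and $x\in L_p$ for $p\in U_i^1$.*

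*Proof.* Let $a>0$ be the value. Choose $p_i\in U_i$ and an extension $\tau'\in B^*$ of $\tau$, where $B=\bigcap_iL_{p_i}$, such that $v(\tau',B)<5a/4$. By (F2), there is a finite $W\supseteq\operatorname{set}(\tau')$ such that $B^+=B\cup(\mathcal X\setminus W)$ satisfies
$$v(\tau',B^+)<3a/2 .$$
Put $V_i=\{p\in U_i:L_p\cap W=L_{p_i}\cap W\}$. This set is open in $Q$ and contains $p_i$. All of its languages contain $\operatorname{set}(\tau')$.

We show that $(\tau';V_1,V_1,\dots,V_k,V_k)$ is viable. Take any $r_i,r_i'\in V_i$, and put
$$D=\bigcap_iL_{r_i},\qquad D'=\bigcap_iL_{r_i'} .$$
Let $\tau''\in(D\cap D')^*$ extend $\tau'$. By the definition of $a$, each of the events $E(\tau'',D)$ and $E(\tau'',D')$ has probability at least $a$. Both $D$ and $D'$ agree with $B$ on $W$, so they are subsets of $B^+$. By (F1), both events lie inside $E(\tau',B^+)$. Inclusion–exclusion now gives
$$v(\tau'',D\cap D')=\Pr\big[E(\tau'',D)\cap E(\tau'',D')\big]\ge a+a-\tfrac32a=\tfrac a2 .$$

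Finally, $B$ is infinite, while each $\bigcap_{p\in V_i}L_p$ is finite by (F3). Choose $x\in B$ outside these $k$ finite sets, and put
$$U_i^0=\{p\in V_i:x\notin L_p\},\qquad U_i^1=\{p\in V_i:x\in L_p\}.$$
Both sets are open. The first is nonempty by the choice of $x$, and the second contains $p_i$. Shrinking the two copies of $V_i$ to $U_i^0$ and $U_i^1$ preserves viability. ∎

**Step 3 (Building the shattered set).** The configuration consisting of the empty sequence and $Q$ has value at least $c$. Starting from it, apply Lemma A.2 repeatedly. After the $d$-th application, shrink each new set to a nonempty open set of diameter at most $2^{-d}$ whose closure lies inside it.

This produces strings $a_1,a_2,\dots$ and nonempty open sets $U_w\subseteq Q$, indexed by finite binary words, such that:

- $\overline{U_{w0}}$ and $\overline{U_{w1}}$ lie in $U_w$;
- if $|w|=d\ge1$, then $U_w$ has diameter at most $2^{-d}$;
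- if $|w|=d\ge1$ and $p\in U_w$, then $a_d\in L_p$ exactly when $w_d=1$.

By completeness, each $b\in\{0,1\}^{\mathbb N}$ determines a point $p\in\bigcap_dU_{b|_d}$. For this point, $a_d\in L_p$ exactly when $b_d=1$. Since every pattern occurs, the strings $a_d$ are distinct and $\mathcal F$ shatters $\{a_1,a_2,\dots\}$. This contradiction proves Proposition A.1. ∎

We also need the following observation.

**(F4)** If a collection has a randomized generator in a cover model, then some random map has positive survival probability on all of its languages.

For element-based generators this is Theorem 3.4. For set-based generators, Theorem 3.2 gives a random inner-cover $C$. The map $F(\tau)=\min(C\setminus\operatorname{set}(\tau))$ then satisfies $\operatorname{surv}_F(L)\ge\Pr[C\subseteq L]$.

*Proof of Theorem 3.5.* Suppose $\mathcal L$ shatters no infinite set. Let $\mathcal M$ be a restriction of $\mathcal L$ to $A$ that has a randomized generator. The family $\mathcal F=\{L\cap A:L\in\mathcal L\}$ is analytic and contains $\mathcal M$. Any set it shatters is a subset of $A$ and is therefore shattered by $\mathcal L$. By (F4) and Proposition A.1, $\mathcal M$ has a countable inner-cover. Theorem 2.1 gives a deterministic generator.

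Conversely, suppose $\mathcal L$ shatters an infinite set $A$. Identifying $A$ with $\mathbb N$ makes $\mathcal L_{\rm sum}$ a restriction of $\mathcal L$. By Example 3.1 and Theorem 3.2, this restriction has a randomized generator in every cover model. By Example 3.1 and Theorem 2.1, it has a deterministic generator in none. ∎

*Proof of Corollary 3.6.* The closure of $\mathcal L_i$ in $2^{\mathcal X}$ is analytic and has the same traces on finite sets as $\mathcal L_i$. It therefore shatters no infinite set. Given a randomized generator for $\mathcal L$, apply (F4), and then apply Proposition A.1 to each closure. The union of the resulting covers is a countable inner-cover of $\mathcal L$. The converse is Theorem 2.1. ∎

### A.5. Proof of Proposition 3.8 (Regularity Is Needed)

Let $\mathfrak c$ be the cardinality of the continuum. List all sequences of infinite subsets of $\mathbb N$ as $(\mathcal C_\xi)_{\xi<\mathfrak c}$, and all infinite subsets of $\mathbb N$ as $(A_\xi)_{\xi<\mathfrak c}$. We recursively choose sets $R_\xi\subseteq\mathbb N$ and infinite sets $D_\xi\subseteq A_\xi$.

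At step $\xi$, write $\mathcal C_\xi=(C_1,C_2,\dots)$. For the nonempty binary words $w$, choose distinct integers $e_w\in C_{|w|}$ with $e_w\ge2^{|w|}$. Each $b\in\{0,1\}^{\mathbb N}$ gives a candidate set $\{e_{b|_i}:i\ge1\}$. Every candidate meets each $C_i$ and has a finite sum of reciprocals.

Distinct candidates have finite intersection, so each earlier $D_\zeta$ is contained in at most one candidate. There are $\mathfrak c$ candidates and fewer earlier steps. Let $R_\xi$ be a candidate that contains no earlier $D_\zeta$. Then choose an infinite $D_\xi\subseteq A_\xi$ that differs from $A_\xi\cap R_\zeta$ for all $\zeta\le\xi$.

The collection $\{\mathbb N\setminus R_\xi:\xi<\mathfrak c\}$ lies in $\mathcal L_{\rm sum}$. No $\mathcal C_\xi$ is an inner-cover of it, because $R_\xi$ meets every member of $\mathcal C_\xi$. No $A_\xi$ is shattered, because the trace $A_\xi\setminus D_\xi$ never occurs. ∎

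### A.6. Proof of Theorem 3.9 (The Remaining Models)

#### A.6.1. Generation without feedback

**The collection.** A *node* of depth $d\ge0$ is a sequence $t=((i_1,\ell_1),\dots,(i_d,\ell_d))$ with $i_e\in[2^e]$ and $\ell_e\in\mathbb N$. The strings at this node form the set
$$N_t=\{(t,i,h):i\in[2^{d+1}],\ h\in\mathbb N\}.$$
We call $i$ the *column* and $h$ the *height*. For a finite or infinite sequence $\alpha=((i_e,\ell_e))_e$ of the same form, define
$$R_\alpha=\bigcup_{1\le e\le|\alpha|}\big\{(\alpha|_{e-1},i,h)\in N_{\alpha|_{e-1}}:\ i\ne i_e\text{ or }h\le\ell_e\big\}.$$
Thus each step of $\alpha$ truncates one column at the preceding node. The collection consists of the sets $R_\alpha$ for infinite $\alpha$, together with the sets
$$L_{t,m}=N_t\cup\{x\in R_t:\ x\text{ has height at most }m\}$$
for all nodes $t$ and all $m\in\mathbb N$.

**Step 1 (VC dimension).** Let $A$ be a nonempty finite shattered set. It lies in one language, so its nodes form a chain. Let $t$ be the deepest of them.

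Consider any language that meets $N_t$. Its strings at proper prefixes of $t$ are exactly the strings of $R_t$ of height at most some $m\le\infty$. These sets are nested. They must shatter $A\setminus N_t$, so $|A\setminus N_t|\le1$.

Every trace on $N_t$ is empty, is all of $N_t$, or has the form
$$\{(t,i,h):\ h\le m\text{ and }(i\ne i_0\text{ or }h\le\ell)\}$$
with $m\le\infty$. Each trace is downward closed within each column, so the points of $A\cap N_t$ lie in distinct columns. A trace that contains a highest point of $A\cap N_t$ then omits at most one of the others. Hence $|A\cap N_t|\le2$, and $|A|\le3$.

**Step 2 (A randomized generator).** Draw independent uniform columns $I_d\in[2^{d+1}]$. In round $n$, let $t$ be a deepest node among the examples, and output
$$\{(t,I_{|t|},h):h\in\mathbb N\}\setminus S_n .$$
On a target $L_{t,m}$, the generator eventually stays at $t$ and is correct. On a target $R_\alpha$, the depth tends to infinity. All outputs at depth $d$ are correct unless $I_d=i_{d+1}$, which has probability $2^{-d-1}$. By Borel–Cantelli, the run succeeds almost surely.

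**Step 3 (No deterministic generator).** Suppose a deterministic element-based generator $G$ generates the collection. We build an enumeration in stages. At the start of stage $d\ge0$, we have a node $t$ of depth $d$, and all examples so far lie in $R_t$.

Choose $m>d$ at least as large as every height revealed so far. Reveal the finitely many strings of $R_t$ of height at most $m$. Then reveal $N_t$ in layers of height $1,2,\dots$. If continued forever, the whole sequence would enumerate $L_{t,m}$. So at the end of some layer $\ell$, the generator outputs an unseen member of $L_{t,m}$. This output must be $(t,i,h)$ for some $i$ and some $h>\ell$. End the stage there and append $(i,\ell)$ to $t$. The invariant is preserved.

The stages define an infinite sequence $\alpha$. Since $m\to\infty$, the examples enumerate $R_\alpha$. Every stage ends with an output outside $R_\alpha$, a contradiction. ∎

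#### A.6.2. Element-based generation with queries

**The collection.** The strings are pairs $(w,r)$, where $w$ is a nonempty word over $[6]$ and $r\in[4]$. For $\alpha\in[6]^{\mathbb N}$, let
$$L_\alpha=\{(w,r):w\text{ is a prefix of }\alpha\}.$$
If two strings lie in a common language, then membership of one implies membership of the other. So the VC dimension is $1$.

**Step 1 (A randomized generator).** The generator keeps a known prefix $w$ of $\alpha$, initially empty. It queries the strings $(wa,1)$, $a\in[6]$, in a fresh uniformly random order, one per round. At the first positive answer it extends $w$.

The numbers of rounds per letter are independent and uniform on $[6]$, with mean $7/2$. By the strong law of large numbers, almost surely $|w|=(2/7+o(1))n$ after $n$ rounds. The generator then knows $(8/7+o(1))n$ members of the target. It outputs one outside $S_n$ whenever it can. Since $|S_n|\le n$, it can do so in all but finitely many rounds.

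**Step 2 (No deterministic generator).** The adversary maintains a finite set $D$ of *deleted* words, initially $\{2,\dots,6\}$. A sequence $\alpha$ is *alive* if it has no prefix in $D$. Some sequence will always be alive. A nonempty word is *forced* if it is a prefix of every alive sequence, and then its four strings are also called forced. Deleting an unforced word leaves some sequence alive, and forced words remain forced.

Suppose a word of length $d$ is forced. Its nonempty prefixes have $5d$ siblings, whose subtrees are disjoint. No alive sequence passes through these siblings, and none of their proper prefixes is deleted. So each of these subtrees contains a word of $D$. Thus $d\le|D|/5$. The forced words form a chain, so there are at most $4|D|/5$ forced strings.

In each round the adversary acts as follows.

1. It reveals an unseen forced string with a shortest word. If there is none, it repeats an example.
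2. It answers the query positively if the queried string is forced. Otherwise it deletes the word of that string and answers negatively.
3. It calls the round *bad* if the output is unforced or already seen. In a bad round, it first deletes the output's word if that word is unforced. It then picks an alive sequence and deletes the five siblings of its shortest unforced nonempty prefix. This lengthens the forced chain.

Suppose there are finitely many bad rounds. Then $|D|\le n+O(1)$ after round $n$, so at most $4n/5+O(1)$ strings are forced. On the other hand, each round that is not bad ends with an unseen forced string, so the next example is new. Hence $|S_n|\ge n-O(1)$. All examples are forced, so these two bounds contradict each other.

There are therefore infinitely many bad rounds, and the forced words converge to a sequence $\alpha$. No prefix of $\alpha$ is ever deleted, so all answers are truthful for $L_\alpha$. Rule 1 enumerates $L_\alpha$, and every bad round is a mistake. ∎
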